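# Tight Bounds on Online Packet Delay in Wireless Power Transfer Systems With Constant Charging Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless powered device that shares one radio between harvesting and transmitting must decide when to charge and how fast to send. Its completion time can be nearly minimized online, but completion time says little about how long an individual packet waits. This paper determines, up to constant factors, how well the *maximum packet delay* can be controlled online. We consider arbitrary packet arrivals, a static Gaussian link, a constant charging power $p$, and a battery of capacity $E_b$. The online device receives no extra power or storage. Let $S=E_b/(p+g_s)$, where $g_s$ is the transmit power at the throughput-optimal *wOPT rate*. Given a delay $D$ that some offline schedule achieves, a deterministic online algorithm achieves $2D+6.5D^{2/3}S^{1/3}$, however long the input is. No randomized algorithm improves this order. When no such $D$ is given, the optimal competitive ratio against $\max\{OPT,\delta\}$ is $\Theta((E_b/\delta)^{3/5})$ for fixed $p$ and large $E_b/\delta$. Always sending at the wOPT rate gives a ratio linear in $E_b/\delta$. Two further results delimit the model. A radio with only $M$ rates can guarantee delay $MD$ for a given feasible $D$, whatever its battery size. If the charging power varies unpredictably, even within an arbitrarily narrow range, no finite guarantee exists on the Gaussian link.**

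***Index Terms*—Wireless power transfer, maximum packet delay, finite battery, online algorithm, competitive ratio, rate ladder.**

## I. Introduction

Wireless power transfer (WPT) allows sensors and other small devices to operate without battery replacement. Such a device often has a single radio, so it alternates between receiving energy and sending data [2]. Sending quickly clears the queue, but the extra energy must be recovered later, and no packet can leave during that time.

Shan, Luo, Wu and Shen [1] studied this trade-off for dynamically arriving packets. They identified a constant rate, the *wOPT rate*, that minimizes the combined charging and sending time per bit. They also showed that using it throughout is 1.16-competitive when the battery is initially empty. Their motivation is quality of service for time-sensitive traffic, and their objective is the time at which the last packet is delivered.

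A time-sensitive application needs more, because each packet must be delivered soon after its own arrival. For this objective the wOPT rate is inadequate. A stream arriving faster than that rate can be served almost immediately from a full battery. The constant-rate policy instead builds up a delay proportional to the battery capacity.

This paper asks the following question. *If a scheduler that knows the future can deliver every packet within time $D$, what delay can an online scheduler guarantee with the same hardware?*

The main challenge is that approximate energy efficiency does not suffice. The traffic may leave the offline scheduler no spare energy. An online scheduler that spends even slightly more per bit then falls further behind in every cycle. We therefore need an online rule that uses high rates and yet never accumulates an energy deficit.

Our contributions are as follows. The first three concern a static Gaussian link with constant charging power, and $S$ is the battery time scale defined in (3).

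- We introduce the *rate ladder*, a finite sequence of rates starting from the wOPT rate. Given a feasible $D$, it yields an online delay of at most $2D+6.5D^{2/3}S^{1/3}$ for every initial energy.
- We prove a matching lower bound for randomized algorithms. The best online guarantee is thus $\Theta(D+D^{2/3}S^{1/3})$, with constants independent of all system parameters.
- We show that this guarantee cannot be obtained without knowing $D$. In that case the optimal competitive ratio, at a fixed time resolution and charging power, grows as $E_b^{3/5}$.
- With $M$ available rates and constant charging power, the same algorithm guarantees delay $MD$ for a given feasible $D$. With unpredictable charging power on the Gaussian link, no algorithm has a finite guarantee.

Section II reviews related work, and Section III formulates the problem. Section IV constructs the rate ladder. Section V presents the online algorithm, and Section VI proves the lower bounds. Section VII concludes. The longer proofs are in the Appendix.

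## II. Related Work

Competitive results on delay in energy harvesting systems mostly concern completion time. Yang and Ulukus [3] solve the offline problem when harvesting takes no time. Vaze [4], Zheng *et al.* [5] and Rezaee *et al.* [6] study online versions, and [5], [6] obtain the optimal ratio 2. The closest work is [1], whose model we adopt. Its wOPT rate is the counterpart of the critical speed in processor power management [7]. These completion time guarantees allow the delay of a single packet to grow with the length of the input.

Average delay has been minimized offline by Cong and Zhou [8] and Arafa *et al.* [9], and under a stochastic model by Zhang and Lau [10]. Chen *et al.* [11] minimize energy under individual delay constraints, without recharging. Kumar *et al.* [12] classify offline problems in which a batch of jobs is interleaved with recharging.

Online speed scaling normally meets deadlines by spending more energy than the optimum [13], [14], or by using a larger solar cell [15]. Under a fixed energy budget, Bampis *et al.* [16] rule out a constant deterministic ratio for maximum lateness. In stochastic models, Berry and Gallager [17] relate excess power to the inverse square of average delay. Lyapunov methods trade an $O(1/V)$ loss for an $O(V)$ backlog, both for arbitrary inputs [18] and in wireless powered networks [19]. The guarantees of these algorithms leave a positive loss, which the present problem cannot tolerate. To our knowledge, no packet delay guarantee sublinear in $E_b$ was known for the model of [1].

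We borrow three general ideas: congestion as a Lagrange multiplier [18], a potential function of the lag behind the optimum [14], and random inputs as a source of lower bounds [20]. The new ingredients are the rate ladder, the clock that cancels its losses, and the matching hard inputs.

## III. Problem Formulation

### A. System Model

An input $\sigma$ is a finite sequence of packets. Packet $i$ has size $B_i>0$ and arrival time $a_i$, where $0\le a_1<a_2<\cdots$. A packet cannot be sent before it arrives, and its transmission may be interrupted. Packets are served in arrival order, which loses nothing for maximum delay.

A schedule consists of finitely many *charging phases* and *sending phases*, and switching is free. The battery level $E(t)$ starts at any $E_0\in[0,E_b]$ and must remain nonnegative. While charging, it rises at speed $p>0$ until it reaches $E_b$, after which the received energy overflows. While sending at rate $r$, it falls at speed $g(r)>0$. The rate is a piecewise continuous function of time.

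On the *Gaussian link*, every $r>0$ is available and

$$g(r)=e^r-1. \tag{1}$$

Here data is measured in nats, which only rescales the rates of [1]. We also consider an *$M$-rate radio*, which has $M$ available rates with arbitrary positive powers.

The wOPT rate $r_s$ minimizes $(g(r)+p)/r$. We write

$$g_s=g(r_s),\qquad c_s=\frac{g_s+p}{r_s}. \tag{2}$$

The results are stated in terms of

$$T=\frac{E_b}{p},\qquad S=\frac{E_b}{p+g_s},\qquad \Lambda(D)=D^{2/3}S^{1/3}. \tag{3}$$

Thus $T$ is the time needed to fill an empty battery, and $S<T$.

### B. Problem Formulation

Let $f_i$ be the time at which packet $i$ is completely delivered. The *delay* of a schedule is $\max_i(f_i-a_i)$.

*Definition 1 (Maximum Packet Delay Problem, MPD Problem):* Given $\sigma$, choose the phases and rates so that all packets are delivered and the delay is minimized. The infimum is denoted by $OPT(\sigma)$. The input is *$D$-feasible* if some schedule has delay at most $D$.

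An online algorithm knows the system parameters and learns each packet on arrival. Its delay is $ALG(\sigma)$. For a randomized algorithm, the input is fixed independently of its coins. We study two quantities:

$$L^*(D)=\inf_{ALG}\ \sup_{\sigma\ D\text{-feasible}}\mathbb E[ALG(\sigma)],$$

$$\lambda^*(\delta)=\inf_{ALG}\ \sup_{\sigma}\frac{\mathbb E[ALG(\sigma)]}{\max\{OPT(\sigma),\delta\}}.$$

The first is the best guarantee when a feasible target $D$ is given. The second is the best competitive ratio when only a time resolution $\delta>0$ is given. Theorem 6 shows that, on the Gaussian link, the ratio is infinite without such a resolution.

## IV. The Rate Ladder

This section extends the wOPT rate to situations in which time is more valuable than usual. For a *price* $\nu\ge0$, define

$$\psi(\nu)=\min_r\frac{g(r)+p+\nu}{r}. \tag{4}$$

The function $\psi$ is increasing and concave, and $\psi(0)=c_s$. On the Gaussian link, differentiation shows that the minimizer satisfies

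$$re^r=g(r)+p+\nu,\qquad \psi(\nu)=e^r. \tag{5}$$

In particular, $c_s=e^{r_s}$ and $G_s:=p+g_s=r_se^{r_s}$.

To compare schedules, we use the *recovery time*

$$R(t)=t+\frac{E_b-E(t)}{p}.$$

This is when the battery would be full if sending stopped at time $t$. We have $t\le R(t)\le t+T$, and $R(t)=t+T$ exactly when the battery is empty.

*Lemma 1:* The function $R$ is nondecreasing. If a schedule sends $X$ data during an interval of length $\Delta t$, then

$$p\,\Delta R+\nu\,\Delta t\ge\psi(\nu)X\quad\text{for all }\nu\ge0. \tag{6}$$

If only rate $r_s$ is used and no energy overflows, then $p\,\Delta R=c_sX$.

*Proof:* While sending, $pR'=g(r)+p\ge r\psi(\nu)-\nu$. While charging, $R'=0$ unless the battery is full, in which case $R'=1$. Integration gives all the claims. □

Our algorithm measures waiting time with a clock that runs slowly while energy is being spent. For a parameter $\kappa\ge0$, the speed of this clock at rate $r$ is

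$$\gamma(r)=\max\{0,\ 1-\kappa g(r)\}.$$

*Definition 2 (Rate Ladder):* A rate $r$ *serves* the price $\nu$ if

$$g(r)+p+\nu\gamma(r)\le r\psi(\nu). \tag{7}$$

A *$\kappa$-ladder with $K$ rungs* consists of available rates $r_0,\dots,r_{K-1}\ge r_s$ and prices $0=\nu_0\le\cdots\le\nu_{K-1}<\nu_K=\infty$ such that $r_k$ serves every finite price in $[\nu_k,\nu_{k+1}]$.

When $\kappa=0$, a rate serves exactly the prices at which it attains the minimum in (4). This suffices for a finite rate set.

*Lemma 2:* An $M$-rate radio has a $0$-ladder with at most $M$ rungs.

*Proof:* The function $\psi$ is the minimum of $M$ affine functions. Take its pieces from left to right. Their slopes $1/r$ decrease, so their rates are at least $r_s$. On each piece, (7) is an equality. □

On the Gaussian link each price has a different minimizer, so no finite $0$-ladder exists. A small positive $\kappa$ removes this obstacle.

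*Theorem 1:* For every integer $K\ge2$, the Gaussian link has a $\kappa$-ladder with $K$ rungs and $\kappa=4\pi^2/(K^2G_s)$. Explicitly, let $\mathcal W$ be the Lambert function and put

$$\hat r_k=\mathcal W\!\left(\frac{G_s}{\cos^2(k\pi/2K)}\right),\qquad 0\le k\le K-1. \tag{8}$$

The rates are $r_k=\hat r_k$ for $k\le K-2$, and $r_{K-1}=\max\{\hat r_{K-1},\ln(1+1/\kappa)\}$.

*Proof:* See Appendix A. □

## V. The Online Algorithm

### A. The Algorithm Design

The algorithm maintains the slow clock $v$ and regards $v-a_i$ as the age of the packet in service. It climbs one rung for every $D$ units of age. If the battery runs out, it finishes the packet at the wOPT rate.

**Algorithm 1** MPD-Ladder

```
Input: a target D and a κ-ladder with rates r_0, ..., r_{K-1}
 1  for i = 1, 2, ... do
 2     if i = 1 or packet i has not arrived then
 3        Charge until a_i, and set v = a_i
 4     while packet i is unfinished and the battery is not empty do
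 5        k = min{K-1, max{0, floor((v - a_i)/D)}}
 6        Send at rate r_k, advancing v at speed γ(r_k), until the
          value in Line 5 changes, the packet ends, or the battery empties
 7     if packet i is unfinished then
 8        repeat
 9           Charge until the battery is full or holds exactly the
             energy needed to finish packet i at rate r_s
10           Send at rate r_s until the battery is empty
11        until packet i is finished
12        Set v to the current time
```

Within one packet the rung never decreases, so the algorithm makes finitely many switches.

The idea is as follows. Ideally, the price would be set by the lag behind an offline schedule. That lag is unknown, but the age determines it to within $D$. The ideal price therefore lies between two consecutive ladder prices, and the chosen rate serves the whole interval between them. The cost is that the clock falls behind real time. This cost is bounded, because uninterrupted sending uses at most one battery.

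### B. Delay Analysis

*Theorem 2:* Run MPD-Ladder with target $D>0$ and any $\kappa$-ladder with $K$ rungs. For every initial energy:

(a) every $D$-feasible input satisfies $ALG(\sigma)\le KD+\kappa E_b$;

(b) every input satisfies $ALG(\sigma)\le OPT(\sigma)+T$.

*Proof:* See Appendix B. □

*Theorem 3:* Given $D$, MPD-Ladder achieves delay at most $2D+6.5\Lambda(D)$ on every $D$-feasible input of the Gaussian link. For an $M$-rate radio, it achieves delay at most $MD$ on every $D$-feasible input.

*Proof:* The second claim follows from Lemma 2 and Theorem 2(a). For the first, apply Theorem 1 with $K=\max\{2,\lceil(8\pi^2S/D)^{1/3}\rceil\}$. Then

$$KD+\kappa E_b=KD+\frac{4\pi^2S}{K^2}\le2D+3\pi^{2/3}\Lambda(D),$$

and $3\pi^{2/3}<6.5$. □

For comparison, start from a full battery on the Gaussian link. Let very small packets arrive at the rate $u$ with $g(u)=2g_s$, for a time $E_b/(2g_s)$. The offline delay is arbitrarily small. Any policy that sends only at $r_s$ has delay at least $(u/r_s-1)E_b/(2g_s)$. For fixed $p$ and $D$, Theorem 3 therefore improves linear growth in $E_b$ to cube-root growth.

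## VI. The Lower Bounds

Throughout this section the link is Gaussian. We have not optimized the numerical constants.

### A. The Cube-Root Law

In our hard inputs, the marginal cost of sending follows a random walk. An offline schedule postpones a little data whenever the cost is about to fall. An online schedule cannot predict these moments.

Fix integers $m\ge16$ and $N\ge m^2$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. We group *blocks* $1,\dots,N$ into consecutive *rounds*, and give block $i$ a level $j_i$, starting with $j_1=0$.

Block $i$ is the last of its round if $|j_i+\xi_i|=m$, if it is the $m^2$-th block of the round, or if $i=N$. In that case $j_{i+1}=0$. Otherwise $j_{i+1}=j_i+\xi_i$. Thus $|j_i|\le m-1$, and $j_i$ depends only on $\xi_1,\dots,\xi_{i-1}$.

Block $i$ is *falling* if $\xi_i=-1$ and it is not the last of its round. Let $F$ be the number of falling blocks.

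*Lemma 3:* Let each $Q_i\ge0$ depend only on $\xi_1,\dots,\xi_{i-1}$ and on coins independent of the signs. Put $Q_i^-=0$ if block $i$ is the first of its round, and $Q_i^-=Q_{i-1}$ otherwise. Fix $\bar Q>0$. With probability at least $1/4$, we have $F\ge3N/8$ and, in addition, either $\max_iQ_i>\bar Q$ or

$$\sum_{i=1}^N(m+j_i)(Q_i-Q_i^-)\le\frac{28\bar QN}{m}. \tag{9}$$

*Proof:* See Appendix C. □

In the applications, $Q_i$ is the online backlog. The lemma limits what can be saved by postponing data without foresight.

*Theorem 4:* Let $\delta>0$ and $0<D\le2^{-17}S$. Every randomized online algorithm, even one that knows $D$ and $\delta$, has the following properties.

(a) Its expected delay is at least $\Lambda(D)/16000$ on some $D$-feasible input.

(b) If its expected delay is at most $\Lambda(D)/32000$ on every $\delta$-feasible input, then its expected delay is at least $T/256$ on some $D$-feasible input.

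*Proof:* See Appendix D. □

*Theorem 5:* On the Gaussian link with constant charging power, for all $p,E_b,D>0$ and all initial energies,

$$L^*(D)=\Theta\big(D+D^{2/3}S^{1/3}\big).$$

The implied constants are absolute, and a deterministic algorithm attains the upper bound.

*Proof:* Theorem 3 gives the upper bound.

Let $b$ be the supremum of the sizes of a single packet, arriving at time 0, that can be delivered by time $D/2$. It is finite by Lemma 1. Another $D/2$ time units allow a fixed positive amount of additional data to be sent. Hence a packet slightly larger than $b$ is $D$-feasible, which shows $L^*(D)\ge D/2$.

If $D>2^{-17}S$, then $\Lambda(D)<2^{17/3}D$ and this bound suffices. Otherwise we combine it with Theorem 4(a). □

### B. Competitive Analysis

One might try to estimate $D$ and double the estimate when necessary. Theorem 4(b) shows that no such method can retain the guarantee of Theorem 3. An algorithm that is fast on easy inputs incurs a constant fraction of a full recharge time on some moderately harder input. This leads to a different exponent.

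*Theorem 6:* On the Gaussian link with constant charging power, if $0<\delta\le S^2/T$, then

$$\lambda^*(\delta)=\Theta(\lambda_0),\qquad \lambda_0=\left(\frac{T^2S}{\delta^3}\right)^{1/5},$$

with absolute constants. MPD-Ladder attains ratio at most $8.5\lambda_0$. In particular, for fixed $p$, the optimal deterministic and randomized ratios are both $\Theta((E_b/\delta)^{3/5})$ as $E_b/\delta\to\infty$.

*Proof:* Put $D_0=(T^3\delta^3/S)^{1/5}$. The hypothesis and $S<T$ give $\delta\le D_0\le S$. Moreover,

$$\frac{T}{D_0}=\frac{\Lambda(D_0)}{\delta}=\lambda_0\ge1.$$

Run MPD-Ladder with target $D_0$. If $OPT<D_0$, Theorem 3 bounds its delay by $8.5\Lambda(D_0)=8.5\lambda_0\delta$. Otherwise Theorem 2(b) bounds it by $(1+\lambda_0)OPT$.

For the lower bound, apply Theorem 4(b) with $D=2^{-17}D_0$. If its hypothesis fails, the ratio exceeds $\Lambda(D)/(32000\delta)=2^{-34/3}\lambda_0/32000$. If it holds, the ratio is at least $T/(256\max\{D,\delta\})\ge\lambda_0/256$. □

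### C. Varying Charging Power

Finally, let a piecewise constant charging power $p(t)$ be part of the input. The online algorithm observes its present and past values only.

*Theorem 7:* Fix $0<p<p'$, $E_b>0$ and $D>0$. For every randomized online algorithm and every $L>0$, there is a $D$-feasible input with $p(t)\in[p,p']$ on which the expected delay is at least $L/4$.

*Proof:* See Appendix E. □

## VII. Conclusions

We have determined the order of the best online maximum packet delay for a wireless powered device with a static Gaussian link and constant charging power. It is $\Theta(D+D^{2/3}S^{1/3})$ when a feasible target $D$ is given. Without a target, the optimal competitive ratio grows as $E_b^{3/5}$ for fixed charging power and time resolution. One algorithm, built on a ladder of rates above the wOPT rate, attains both bounds. Unpredictable charging power rules out any finite guarantee. The sharp constants and the case of several devices remain open.

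## Appendix

### A. Proof of Theorem 1

Write $G(r)=re^r$ and $\theta=\pi/(2K)$, so that $\kappa G_s=16\theta^2$. By (5), a rate $r\ge r_s$ attains the minimum in (4) at the price $\nu(r)=G(r)-g(r)-p$. Set $\nu_k=\nu(\hat r_k)$. Then $\hat r_0=r_s$ and $\nu_0=0$.

**The lower rungs.** Fix $k\le K-2$. Let $r,\nu,G$ denote the values at $\hat r_k$, and let $\tilde r,\tilde\nu,\tilde G$ denote those at $\hat r_{k+1}$.

Since $\psi$ is concave, it suffices to check (7) at $\nu$ and $\tilde\nu$. It holds at $\nu$ because $\gamma(r)\le1$. If $\gamma(r)=0$, it then holds at all larger prices. We may therefore assume $\gamma(r)=1-\kappa g(r)$.

Using $\tilde r$ as a candidate in the definition of $\psi(\nu)$ gives $\psi(\tilde\nu)\ge\psi(\nu)+(\tilde\nu-\nu)/\tilde r$. Hence

$$g(r)+p+\tilde\nu-r\psi(\tilde\nu)\le(\tilde\nu-\nu)(1-r/\tilde r),$$

and it is enough to prove

$$(\tilde\nu-\nu)(1-r/\tilde r)\le\kappa\tilde\nu g(r). \tag{10}$$

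Along the curve (5), $d\nu/dG=r/(1+r)$. This is a positive, increasing and concave function of $G$, because $r=\mathcal W(G)$ is increasing and concave. With $\phi=\tilde r/(1+\tilde r)$, integration gives

$$\tilde\nu-\nu\le\phi(\tilde G-G),\qquad \tilde\nu\ge\tfrac12\phi(\tilde G-G_s).$$

Next, $d\ln G=(1+r)\,d\ln r$ and $e^r\ge1+r$ give

$$1-\frac r{\tilde r}\le\ln\frac{\tilde r}{r}\le\frac{\ln(\tilde G/G)}{1+r},\qquad g(r)\ge\frac{G}{1+r}.$$

Thus (10) follows from

$$2(\tilde G-G)\ln(\tilde G/G)\le\kappa G(\tilde G-G_s). \tag{11}$$

Let $z=\tan k\theta$ and $\tilde z=\tan(k+1)\theta$. By (8), $G=G_s(1+z^2)$ and $\tilde G=G_s(1+\tilde z^2)$. Therefore

$$\tilde G-G\le2G_s\tilde z(\tilde z-z)=2\tilde z\sin\theta\,\sqrt{G\tilde G}.$$

With $l=K-k-1\ge1$, we also have $\sqrt{\tilde G/G}=\sin((l+1)\theta)/\sin(l\theta)\le2$. Since $\ln x\le(x-1)/\sqrt x$ for $x\ge1$, the left side of (11) is at most

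$$\frac{2(\tilde G-G)^2}{\sqrt{G\tilde G}}\le8\theta^2\tilde z^2\sqrt{G\tilde G}\le16\theta^2\tilde z^2G.$$

The last expression equals the right side of (11).

**The top rung.** Let $r=r_{K-1}$ and $\hat r=\hat r_{K-1}$. Then $\gamma(r)=0$, so it suffices to show

$$\frac{g(r)+p}{r}\le\psi(\nu_{K-1})=\frac{G(\hat r)}{\hat r}.$$

If $r=\hat r$, this follows from (5). Otherwise $r>\hat r$ and $g(r)=1/\kappa$. Since $\theta\le\pi/4$, we have $\tan\theta\le4\theta$. Consequently $G(\hat r)=G_s(1+\cot^2\theta)\ge p+1/\kappa$, as required. □

### B. Proof of Theorem 2

**(a)** Fix a reference schedule with delay at most $D$, and mark its quantities with a star. While the algorithm handles packet $i$, let $t^*$ be the earliest time, not before $a_i$, by which the reference has sent as much data as the algorithm has now sent. Then

$$a_i\le t^*\le a_i+D. \tag{12}$$

Write $R^*=R^*(t^*)$ and $w=v-t^*$. Both $t^*$ and $R^*$ are nondecreasing as the algorithm proceeds.

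Define a continuous nondecreasing function $\Phi$ as follows. It is zero for $w\le0$. It has slope $\nu_j$ on $((j-1)D,jD)$ for $1\le j\le K-1$, and slope $\nu_{K-1}$ beyond $(K-1)D$.

We claim that at the start and end of every packet, and after each execution of Line 6,

$$pR+\Phi(w)\le pR^*,\qquad w\le(K-1)D. \tag{13}$$

*Case 1: A packet starts after Line 3.* Here $v=a_i\le t^*$, so $w\le0$. Charging until $a_i$ replaces $R$ by $\max\{R,a_i\}$. The old value is at most $R^*$, by induction or, for $i=1$, because the two schedules have the same initial state. Also $a_i\le t^*\le R^*$. Hence (13) holds.

*Case 2: A waiting packet starts.* The values $R$ and $v$ are unchanged, while $t^*$ and $R^*$ can only increase. Hence (13) is preserved.

*Case 3: Line 6 sends $X$ data on rung $k$.* By (12) and Line 5, at both ends of this step we have

$$w\ge(k-1)D\ \text{ if }k\ge1,\qquad w\le(k+1)D\ \text{ if }k\le K-2.$$

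In this range, the slopes of $\Phi$ lie in $[\nu_k,\nu_{k+1}]$. Thus $\Delta\Phi=\nu\,\Delta w$ for some finite price $\nu$ served by $r_k$. By (7), and by Lemma 1 applied to the reference,

$$p\,\Delta R+\nu\,\Delta v=\frac{X}{r_k}\big(g(r_k)+p+\nu\gamma(r_k)\big)\le X\psi(\nu)\le p\,\Delta R^*+\nu\,\Delta t^*. \tag{14}$$

It follows that $p\,\Delta R+\Delta\Phi\le p\,\Delta R^*$, which preserves the first inequality of (13).

The second inequality is immediate for $k\le K-2$. For $k=K-1$, (14) holds for every $\nu\ge\nu_{K-1}$. Dividing by $\nu$ and letting $\nu\to\infty$ gives $\Delta v\le\Delta t^*$, so $w$ does not increase.

*Case 4: Lines 8–12 are executed.* Initially $R\le R^*$, since $\Phi\ge0$. These lines use only $r_s$ and cause no overflow, so Lemma 1 shows that $R\le R^*$ also holds at their end. The battery is then empty, and

$$v=t=R-T\le R^*-T\le t^*.$$

Thus $w\le0$ and (13) holds. This proves the claim.

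It remains to compare the clock with real time. When a packet is completed, including Line 12 if it applies, the device has done nothing but send since $v$ was last reset. It has therefore spent at most $E_b$ since that reset. Because $1-\gamma(r)\le\kappa g(r)$, we get $f_i-v\le\kappa E_b$. By (12) and (13),

$$f_i-a_i=(f_i-v)+w+(t^*-a_i)\le\kappa E_b+KD.$$

**(b)** Fix packet $i$, and let $j\le i$ be the last packet for which Line 3 was executed. Put $X=B_j+\cdots+B_i$. Line 6 takes at most $1/r_s\le c_s/p$ time per unit of data, and Lines 8–11 take exactly $c_s/p$. Hence $f_i\le a_j+c_sX/p$.

For any reference schedule, Lemma 1 gives

$$f_i^*+T\ge R^*(f_i^*)\ge R^*(a_j)+c_sX/p\ge a_j+c_sX/p.$$

Thus $f_i\le f_i^*+T$ for every $i$. □

### C. Proof of Lemma 3

Let $J$ be the number of rounds. Every round except possibly the final one has at least $m$ blocks, so $J\le N/m+1\le N/8$. By symmetry, at least half of the signs are negative with probability at least $1/2$. In that event $F\ge N/2-J\ge3N/8$.

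The sum $\sum_i[(j_i+\xi_i)^2-j_i^2]$ has expectation $N$. It telescopes to the sum of $(j_i+\xi_i)^2$ over the last blocks of the rounds. Hence the expected number of rounds ending with $|j_i+\xi_i|=m$ is at most $N/m^2$. At most $N/m^2$ rounds have $m^2$ blocks. Therefore

$$\mathbb E[J]\le2N/m^2+1\le3N/m^2.$$

Put $Y_i=\min\{Q_i/\bar Q,1\}$ and $Z=|\sum_i\xi_iY_i|+2mJ$. The terms $\xi_iY_i$ are martingale differences bounded by 1, so

$$\mathbb E[Z]\le\sqrt N+6N/m\le7N/m.$$

By Markov's inequality, $Z\le28N/m$ with probability at least $3/4$. With probability at least $1/4$, this holds together with $F\ge3N/8$.

Finally, suppose that all $Q_i\le\bar Q$. Summation by parts over a round with last block $l$ gives

$$\sum_i(m+j_i)(Q_i-Q_i^-)=(m+j_l+\xi_l)Q_l-\sum_i\xi_iQ_i.$$

The first term on the right is at most $2m\bar Q$. Adding over the rounds bounds the left side of (9) by $\bar QZ$. □

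### D. Proof of Theorem 4

Define the *waste rate* to be $\omega(r)=g(r)+p-c_sr\ge0$ while sending, and zero while charging. Let $V(t)$ be the total waste and $B(t)$ the total data sent by time $t$. Then

$$E(t)\le E_0+pt-c_sB(t)-V(t), \tag{15}$$

with equality if no energy has overflowed.

**Step 1: The input.** Set

$$m=\left\lfloor\Big(\frac{S}{32D}\Big)^{1/3}\right\rfloor,\quad h=\frac{g_s}{2m},\quad q=\frac{r_sD}{2},\quad \tau=\frac{8qe^{r_s}}{h},\quad N=\left\lfloor\frac{E_b}{2qh}\right\rfloor.$$

The hypothesis gives $m\ge16$. Since $r_sg_s\le G_s$, we have $E_b/(2qh)\ge2mS/D\ge64m^4$. Hence $N\ge m^2$, and

$$E_b/4\le Nqh\le E_b/2,\qquad 2g_sm^2\tau=16m^3G_sD\le E_b/2. \tag{16}$$

Generate the blocks and rounds of Section VI-A. Each block lasts $\tau$, and the blocks of a round are contiguous in time. Put $\beta_i=(m+j_i)h$, and define $u_i$ by $g(u_i)=g_s+\beta_i$. Then

$$g_s+h\le g(u_i)\le2g_s-h,\qquad r_s\le u_i\le2r_s,\qquad \omega'(u_i)=\beta_i.$$

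Divide each block into equal slots of length at most $\min\{\delta,D/2\}$. At the start of each slot of block $i$, release a packet whose size is $u_i$ times the slot length.

Before the first round, leave a silent period just long enough to fill the battery. After each round, leave one just long enough to refill the battery of the smoothing schedule defined in Step 2. This defines $\sigma$. The input before the end of block $i$ depends only on $\xi_1,\dots,\xi_{i-1}$.

The input $\sigma^+$ extends $\sigma$. After the last silent period, it releases data at rate $r_s$ for a time $E_b/g_s$, again in slots of length at most $D/2$. Let $t_e$ be the end of the last slot.

**Step 2: Two offline schedules.** Let $q_i=q$ if block $i$ is falling, and let $q_i=0$ otherwise, with $q_0=0$. The *smoothing schedule* sends at rate $u_i+(q_{i-1}-q_i)/\tau$ in block $i$.

For powers in $[g_s,2g_s]$, we have $g'=\omega''\le2e^{r_s}$. A rate change of at most $q/\tau$ therefore changes the power by at most $h/4$, so the power remains in this range. By (16), a round uses at most $E_b/2$ energy.

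Relative to a fluid arriving at rate $u_i$ in block $i$, the backlog of this schedule stays in $[0,q]$ and is zero at the end of each round. The packets arrive no later than that fluid, so no data is sent before it arrives. Each packet is completed within $q/r_s=D/2$ of the end of its slot.

The smoothing schedule sends the final stream of $\sigma^+$ at rate $r_s$. It finishes at $t_e$ with an empty battery, and it never overflows. Thus $\sigma^+$ is $D$-feasible.

The *following schedule* sends each packet of $\sigma$ during its own slot, at rate $u_i$. By Taylor's theorem, its waste in block $i$ exceeds that of the smoothing schedule by

$$\beta_i(q_i-q_{i-1})-\varepsilon_i,\qquad 0\le\varepsilon_i\le e^{r_s}q^2/\tau=qh/8,$$

where $\varepsilon_i=0$ if $q_i=q_{i-1}$. In a round with $n$ falling blocks, the first terms sum to $nqh$, and at most $2n$ of the $\varepsilon_i$ are nonzero. The excess in that round therefore lies in $[3nqh/4,\ nqh]$.

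By (15) and (16), the following schedule starts every round with at least $E_b-Nqh\ge E_b/2$ energy, which is enough for the round. Thus $\sigma$ is $\delta$-feasible. The total wastes of the two schedules satisfy

$$V_{\rm fol}-V_{\rm sm}\ge\tfrac34Fqh. \tag{17}$$

**Step 3: The online schedule.** Run the algorithm on $\sigma$ and $\sigma^+$ with the same coins. The two runs agree through block $N$. Let $Q_i$ be the data from blocks $1,\dots,i$ that is unsent at the end of block $i$. These variables satisfy the hypothesis of Lemma 3. Set

$$L=mD/896,\qquad \bar Q=2r_sL.$$

Since $m\ge\frac{16}{17}(S/32D)^{1/3}$, we have $L\ge\Lambda(D)/4000$. Suppose that the event of Lemma 3 occurs.

*Case 1: Some $Q_i>\bar Q$.* The packets of blocks $1,\dots,i$ released less than $L$ before the end of block $i$ have total size at most $2r_sL$. Hence an older packet is still unfinished, and the delay exceeds $L$ on both inputs.

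*Case 2: Inequality (9) holds.* Convexity gives $\omega(r)\ge\omega(u_i)+\beta_i(r-u_i)$. The right side is increasing in $r$ and nonpositive at $r_s$. It is therefore also a lower bound on the waste rate while charging, with $r=0$.

In block $i$, the algorithm sends at least $u_i\tau+Q_i^--Q_i$ data. Its waste there is consequently at least $\tau\omega(u_i)-\beta_i(Q_i-Q_i^-)$. By (9),

$$V_{\rm on}\ge V_{\rm fol}-28h\bar QN/m=V_{\rm fol}-Nqh/8.$$

Together with (16), (17) and $F\ge3N/8$, this gives

$$V_{\rm on}-V_{\rm sm}\ge Nqh/8\ge E_b/32.$$

Let $B$ be the total size of $\sigma^+$, and let $f$ be its online completion time. By (15),

$$E_0+pt_e=c_sB+V_{\rm sm},\qquad E_0+pf\ge c_sB+V_{\rm on}.$$

Hence $f\ge t_e+T/32$. The last packet arrives before $t_e$, so $ALG(\sigma^+)\ge T/32$.

**Step 4: Averaging.** With probability at least $1/4$, one of the two cases occurs. Since $T\ge\Lambda(D)$, both give $ALG(\sigma^+)\ge\Lambda(D)/4000$. Averaging over the finitely many sign sequences proves (a).

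Under the hypothesis of (b), Markov's inequality applied to $ALG(\sigma)$ bounds the probability of Case 1 by $1/8$. Case 2 then has probability at least $1/8$, and averaging proves (b). □

### E. Proof of Theorem 7

Keep $\psi$ and $g_s$ as defined for the power $p$. Put $c=\psi(0)$ and $c'=\psi(p'-p)>c$, and set

$$\tau=\min\Big\{\frac D2,\frac{E_b}{3p'}\Big\},\qquad q=\frac{\tau\min\{p,g_s\}}{c'},\qquad \bar Q=\frac{2p'L}{c}.$$

Choose an integer $m\ge\max\{16,112\bar Q/q\}$, and let $h=(c'-c)/(2m)$. Then choose $N\ge m^2$ so large that $Nqh/8>E_b+c\bar Q$.

**The input.** After a silent period that fills the battery, place the $N$ blocks of Section VI-A consecutively, each of length $\tau$. Define $q_i$ as in Appendix D, and put $c_i=c+(m+j_i)h$.

The charging power in block $i$ is the value $p_i\in[p,p']$ with $\psi(p_i-p)=c_i$. Outside the blocks it is $p$. At the start of block $i$, release one packet of size

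$$B_i=\frac{p_i\tau+hq_{i-1}}{c_i}.$$

Then $q\le B_i\le2p'\tau/c$. Both $p_i$ and $B_i$ depend only on $\xi_1,\dots,\xi_{i-1}$.

**The offline schedule.** In block $i$, first send $x_i=B_i+q_{i-1}-q_i$ data at the wOPT rate for the power $p_i$, and then charge. Let $g_i\ge g_s$ be the transmit power at that rate. Since $c_i+h\le c'$, we have $c_ix_i\le p_i\tau+c'q$. The sending time $c_ix_i/(g_i+p_i)$ is therefore at most $\tau$. The energy needed is at most $c_ix_i\le E_b-c'q$.

Apart from overflow, the battery level changes during the block by

$$p_i\tau-c_ix_i=c_iq_i-c_{i-1}q_{i-1},$$

where the last term is zero for $i=1$. By induction, the level after block $i$ is at least $E_b-c'q+c_iq_i$. Overflow does not affect this bound, because the bound is at most $E_b$.

The schedule is thus feasible. It completes each packet by the end of the next block, so the input is $D$-feasible.

**The online schedule.** Let $Q_i$ be the online backlog at the end of block $i$, before the next arrival, and let $Q_0=0$. Sending $x$ data in block $i$ changes the battery level by at most $p_i\tau-c_ix$. Hence

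$$\sum_ic_i(B_i+Q_{i-1}-Q_i)\le E_b+\sum_ip_i\tau.$$

Substituting $B_i$ and using $Q_{i-1}\ge Q_i^-$ gives

$$Fqh\le E_b+cQ_N+h\sum_i(m+j_i)(Q_i-Q_i^-).$$

Suppose that the event of Lemma 3 occurs and that all $Q_i\le\bar Q$. Then $3Nqh/8\le E_b+c\bar Q+Nqh/4$, contrary to the choice of $N$.

Thus some $Q_i>\bar Q$ with probability at least $1/4$. The packets of blocks $1,\dots,i$ released less than $L$ before the end of block $i$ have total size at most $\bar Q$, so the delay then exceeds $L$. Averaging over the signs completes the proof. □
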